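# On Lifting Dimension and Kernel Invariance for Koopman Models of Controlled Delay Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a Koopman surrogate of a delay differential equation (DDE) with an input must be to predict $k$ steps to a fixed accuracy, uniformly over histories and inputs. For every Lipschitz DDE that leaves a ball of Lipschitz histories invariant, dimension $\exp(O(k^2/\log k))$ suffices. At small fixed accuracy, this order is necessary for scalar $C^3$ equations with one delay and an unstable equilibrium, under explicit nondegeneracy conditions. The lower bound holds for all dictionaries and learning methods. For ordinary differential equations (ODEs), dimension $\exp(O(k))$ suffices. Under the conditions of the lower bound, we deduce that no continuous, point-separating kernel on the histories has a native space that is Koopman invariant for an interval of small constant inputs. Two Hill-type equations illustrate the role of instability: one admits such a kernel and the other does not.

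## I. Introduction

Kernel extended dynamic mode decomposition (kEDMD) replaces nonlinear dynamics by a linear recursion for kernel features. Its error analysis for ODEs uses the fact that the native spaces of Wendland kernels are Sobolev spaces, which sufficiently smooth flows leave invariant [2]. One space serves all constant inputs at once, and this supports surrogates for control [3].

Rajkumar, Barman, Singh and Goswami [1] carried kEDMD over to autonomous DDEs. They sample the history at $M$ points, apply a Wendland kernel on $\mathbb R^{nM}$, and bound the one-step error by Lipschitz estimates. They name control as a next step. Since their kernel changes with $M$, two questions arise. Is there a kernel on the histories themselves that plays the role of the Sobolev kernel? And how many features does a controlled DDE require?

The closest known obstructions concern spaces of smooth functions. Only affine maps preserve the Gaussian native space [4], and bounded composition operators on spaces of $C^\infty$ functions exclude unstable periodic points under a condition on jets [5]. A recent study of invariance is [6]. For ODEs, kernels of finite smoothness avoid these obstructions. For lifted models with inputs, the general form is studied in [7], exact linear embeddings in [8], and upper error bounds in terms of the lifting dimension in [9]. We know of no earlier lower bound on the lifting dimension of a DDE, nor of an obstruction for DDEs that covers all continuous kernels.

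The contributions are as follows.

(i) *Upper bound:* Every DDE satisfying Assumption 1 has $k$-step surrogates of dimension $\exp(O(k^2/\log k))$ at any fixed accuracy.

(ii) *Matching lower bound:* For the unstable scalar equations of Assumption 2, this order is optimal at small fixed accuracy.

(iii) *Nonexistence of invariant kernels:* For the same equations, a continuous point-separating kernel is invariant for at most a meagre set of small constant inputs.

**Notations:** Let $\mathscr C=C([-\tau,0],\mathbb R^n)$, with norm $\|\cdot\|_\infty$, and let $x_t(\theta)=x(t+\theta)$. The set $[a:b]$ consists of the integers in $[a,b]$. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients. Positive constants $c,C$ may change between lines. They never depend on the horizon $k$ or on the integer $q$ used below.

## II. Preliminaries

### A. Delay Differential Equations with an Input

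Fix a sampling interval $\Delta\in(0,\tau]$ and $U=[-\bar u,\bar u]$ with $\bar u>0$. Consider

$$\dot x(t)=f(x_t,u(t)),\qquad u(t)=u_j\in U\ \text{ for }t\in[j\Delta,(j+1)\Delta).\tag{1}$$

As in [1], the state space is the compact set

$$W=\{\phi\in\mathscr C:\ \|\phi\|_\infty\le\gamma,\ \operatorname{Lip}(\phi)\le L_\theta\},\qquad \gamma,L_\theta>0 .$$

> **Assumption 1.** The map $f$ is locally Lipschitz near $W\times U$, and $W$ is forward invariant for every constant input in $U$.

Let $F_u:W\to W$ be the time-$\Delta$ map. For a word $\mathbf u=(u_0,\dots,u_{k-1})$, put $F_{\mathbf u}=F_{u_{k-1}}\circ\dots\circ F_{u_0}$. Gronwall's inequality gives $L_F\ge1$ with

$$\|F_u\phi-F_{u'}\phi'\|_\infty\le L_F\big(\|\phi-\phi'\|_\infty+|u-u'|\big).\tag{2}$$

### B. Unstable Equilibria

The lower bounds concern scalar equations

$$\dot x(t)=g\big(x(t),x(t-\tau),u(t)\big),\qquad g(x^*,x^*,0)=0,\quad |x^*|<\gamma.\tag{3}$$

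Subscripts $1,2,u$ denote partial derivatives of $g$ at $(x^*,x^*,0)$. Put $a=g_1$, $b=g_2$ and $\chi(\lambda)=\lambda-a-be^{-\lambda\tau}$. Let $\lambda_0$ be a root of $\chi$ with largest real part $\sigma$, and let $w_0=e^{-\lambda_0\tau}$. Define the polynomials

$$\begin{aligned}D(w)&=bw^2+(a-bw_0)w+bw_0,\\ \Gamma(w)&=(g_{1u}+g_{2u}w)D(w)-g_u\big(g_{12}w^2+(g_{11}+g_{22}w_0)w+g_{12}w_0\big).\end{aligned}$$

> **Assumption 2.** Equation (1) has the form (3), with $g$ of class $C^3$ near $(x^*,x^*,0)$. Moreover $b\ne0$, $\sigma>0$, the root $\lambda_0$ is simple, $\Gamma\not\equiv0$, and one of the following holds:
>
> (a) $g(x^*,x^*,u)=0$ for all $u$ near $0$;
>
> (b) $g_u\ne0$, $a+b\ne0$, and $\Delta|\operatorname{Im}\lambda|<\pi$ for every root with $\operatorname{Re}\lambda\ge0$.

For a variable gain, $g=(1+u)g^0(x,y)$, both (a) and $\Gamma\not\equiv0$ are automatic, since $g_{2u}=b$. For an additive input, $g=g^0(x,y)+u$, we have $\Gamma\not\equiv0$ unless $g_{12}=g_{11}+g_{22}w_0=0$.

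We use two standard facts. First, the roots of $\chi$ are given by the branches of the Lambert function, and the principal branch gives a rightmost root [10], [11]. Hence $\tau|\operatorname{Im}\lambda_0|<\pi$, and there are roots $\lambda^{(m)}$ with

$$\tau\lambda^{(m)}=\log\frac{|b|\tau}{2\pi m}+i\Big(2\pi m-\frac\pi2\operatorname{sgn}b\Big)+O\Big(\frac{\log m}{m}\Big),\qquad m\to\infty.\tag{4}$$

Second, each root satisfies $|\lambda-a|=|b|e^{-\tau\operatorname{Re}\lambda}$, so only $\lambda_0$ and $\bar\lambda_0$ have real part $\sigma$. The fundamental solution $X$ of

$$\dot y(t)=ay(t)+by(t-\tau)\tag{5}$$

therefore satisfies, for some $\sigma_1\in(0,\sigma)$ and $\kappa\ne0$ [12],

$$X(t)=\operatorname{Re}(\kappa e^{\lambda_0t})+O(e^{\sigma_1t}),\qquad t\ge0.\tag{6}$$

Here $\kappa$ is real if $\lambda_0$ is real.

### C. Problem Setting

A *surrogate of dimension $p$* consists of arbitrary maps $\Psi:W\to\mathbb R^p$ and $\mathbf A:U\to\mathbb R^{p\times p}$, and a matrix $\mathbf C$. This is the input-state separable form of [7], which includes linear and bilinear Koopman models. Let $p(k,\epsilon)$ be the least dimension for which some surrogate satisfies

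$$\big\|x(j\Delta;\phi,\mathbf u)-\mathbf C\,\mathbf A(u_{j-1})\cdots\mathbf A(u_0)\Psi(\phi)\big\|\le\epsilon$$

for all $\phi\in W$, $\mathbf u\in U^k$ and $j\in[0:k]$.

### D. Kernels and the Factorization Norm

The Koopman operators are $\mathcal K_u\psi=\psi\circ F_u$. Let $\mathrm k$ be a real positive semidefinite kernel on $W$ with native space $\mathcal H$. We call it *separating* if $\mathcal H$ separates the points of $W$, and *invariant at $u$* if $\mathcal K_u\mathcal H\subseteq\mathcal H$.

For a real function $Z$ on a product of two sets, let

$$\|Z\|_{\rm f}=\inf\Big\{\sup_v\|\mathfrak a(v)\|\,\sup_{v'}\|\mathfrak b(v')\|:\ Z(v,v')=\langle\mathfrak a(v),\mathfrak b(v')\rangle\Big\},$$

where $\mathfrak a,\mathfrak b$ take values in any Hilbert space. This is the $\gamma_2$ norm, a standard tool for bounding rank [13]. Direct sums and tensor products show that it is subadditive and submultiplicative under pointwise operations. Substitution in either variable does not increase it.

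Suppose $Z$ is bounded and the functions $Z(v,\cdot)$ span a space of dimension at most $p$. Expanding them in an Auerbach basis for the supremum norm gives

$$\|Z\|_{\rm f}\le p\,\sup|Z|.\tag{7}$$

## III. Koopman Surrogates and Invariant Kernels

### A. A Bound on Factorizations

Near the equilibrium, the input transfers a small part of each stable mode into the leading unstable mode. The first lemma uses this to make the DDE evaluate a high-dimensional inner product with exponential precision.

> **Lemma 1.** Under Assumptions 1 and 2, there are $\eta,c_1,c_2>0$ with the following property. For large $k$, set $q=\lfloor c_1k/\log k\rfloor$, $N=e^{c_2k}$ and $J=[-qN,1]$. There are continuous maps $\mathbf u:[0,1]^q\to U^k$ and $\phi:[0,1]^q\times J\to W$ such that
> $$\big|x\big(k\Delta;\phi(v',s),\mathbf u(v)\big)-x^*-\eta\theta\big|\le\eta/8$$
> whenever $\theta:=s+N\langle v,v'\rangle\in[0,1]$. Moreover, $\sup_{v,j}|u_j(v)|\to0$ as $k\to\infty$.

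*Proof:* See Appendix.

The function $\theta$ itself has rank at most $q+1$. A function that follows $\theta$ on $[0,1]$ and stays bounded elsewhere is much harder to factor. The next lemma is an approximate form of a phenomenon used by Lafforgue and de la Salle [14]: a function of an inner product that has finite factorization norm must be regular.

> **Lemma 2.** Let $q\ge3$, $N\ge1$ and $J=[-qN,1]$. Let $Y(v;v',s)$ be continuous on $[0,1]^q\times([0,1]^q\times J)$. Suppose that $|Y|\le B$, and that $|Y-\theta|\le1/8$ whenever $\theta=s+N\langle v,v'\rangle\in[0,1]$. Then every $Z$ with $|Z-Y|\le1/8$ satisfies
> $$\|Z\|_{\rm f}\ge\frac{(c_BN)^{q/2}}{16(qN+1)},$$
> where $c_B>0$ depends only on $B$.

*Proof:* Write $Z=\langle\mathfrak a(v),\mathfrak b(v',s)\rangle$ with $\sup\|\mathfrak a\|\sup\|\mathfrak b\|=S<\infty$. Freeze $\mathfrak a$ and $\mathfrak b$ on the cells of fine finite partitions. By uniform continuity of $Y$, we may then assume that they are finitely valued Borel maps and that $|Z-Y|\le1/4$. Set $\mathfrak b=0$ for $s\notin J$, and define

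$$G(\theta)=\iint Z\big(v;v',\theta-N\langle v,v'\rangle\big)\,dv\,dv',\qquad\theta\in\mathbb R.$$

Then $G$ has compact support, $|G|\le B+1$, and $|G(\theta)-\theta|\le3/8$ on $[0,1]$. Its Fourier transform is

$$\widehat G(\omega)=\int_Je^{-i\omega s}\iint e^{-i\omega N\langle v,v'\rangle}\langle\mathfrak a(v),\mathfrak b(v',s)\rangle\,dv\,dv'\,ds .$$

The Cauchy–Schwarz inequality in $v'$ and Plancherel's theorem for $\mathfrak a$ give

$$|\widehat G(\omega)|\le|J|\,S\,\big(2\pi/(N|\omega|)\big)^{q/2}.$$

Fix a real Schwartz function $\vartheta$ with $0\le\widehat\vartheta\le1$ and $\widehat\vartheta=1$ on $[-1,1]$. Choose $\omega_0\in(0,1]$ with $(B+1)\omega_0\|\vartheta'\|_{L^1}\le1/8$, and let $G_0=G*\omega_0\vartheta(\omega_0\,\cdot)$. Then $|G_0'|\le1/8$.

On the other hand, $G(\theta_1)-G(\theta_0)\ge\theta_1-\theta_0-3/4$ on $[0,1]$. Taking $\theta_0$ near $0$ and $\theta_1$ near $1$, we obtain

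$$\frac1{16}\le\|G-G_0\|_{L^\infty}\le\frac1{2\pi}\int_{|\omega|\ge\omega_0}|\widehat G|\,d\omega\le|J|\,S\Big(\frac{2\pi}{N\omega_0}\Big)^{q/2}.$$

This is the claim with $c_B=\omega_0/2\pi$. ∎

> **Proposition 1.** Under Assumptions 1 and 2, there are $\epsilon_0,c>0$ such that the following holds for every neighborhood $U'\subseteq U$ of $0$ and all sufficiently large $k$. If $|Z(\mathbf u,\phi)-x(k\Delta;\phi,\mathbf u)|\le\epsilon_0$ on $(U')^k\times W$, then
> $$\|Z\|_{\rm f}\ge\exp(ck^2/\log k).$$

*Proof:* Take $\epsilon_0=\eta/8$ and substitute the maps of Lemma 1, whose inputs lie in $U'$ for large $k$. Since $W$ is invariant, $Y=(x(k\Delta)-x^*)/\eta$ is bounded by $B=2\gamma/\eta$. Lemma 2, applied to $(Z-x^*)/\eta$, gives

$$\log(\|Z\|_{\rm f}+\gamma)\ge(q/2-1)\log N-Cq.$$

The right side is at least $ck^2/\log k$ for large $k$. ∎

### B. The Lifting Dimension

> **Theorem 1.** Let Assumption 1 hold.
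>
> (i) For each $\epsilon>0$, $\log p(k,\epsilon)=O(k^2/\log k)$.
>
> (ii) If Assumption 2 also holds, there are $\epsilon_0,c>0$ such that, for large $k$, every predictor $\sum_{i=1}^p\alpha_i(\mathbf u)\psi_i(\phi)$ that is within $\epsilon_0$ of $x(k\Delta;\phi,\mathbf u)$ on $U^k\times W$ has $\log p\ge ck^2/\log k$. Consequently, for each $\epsilon\in(0,\epsilon_0]$,
> $$p(k,\epsilon)=\exp\big(\Theta(k^2/\log k)\big).$$

*Proof:* Part (ii) follows from Proposition 1 and (7), because the predictor is bounded by $\gamma+\epsilon_0$. For part (i), see Appendix. ∎

The functions $\alpha_i,\psi_i$ are arbitrary. Thus (ii) covers multi-step predictors, learned dictionaries, and kernel features of the sampled history for any $M$, any centers and any amount of data.

Both the input and the delay are needed for this growth. Without an input, the dictionary $(x(j\Delta;\phi))_{j\le k}$ is exact and has dimension $n(k+1)$. For a Lipschitz system on a bounded subset of $\mathbb R^d$, rounding the state to a grid of mesh $e^{-Ck}$ gives a surrogate of dimension $e^{O(k)}$. This includes the induced map $\mathcal Q\circ F_u\circ\mathcal R$ of [1] for each fixed $M$, where $\mathcal Q$ samples the history and $\mathcal R$ interpolates it linearly.

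*Remark 1.* The lifting in (i) can be made a function of the sampled history. By (2) and [1, Lemma 1], replacing $\Psi$ with $\Psi\circ\mathcal R\circ\mathcal Q$ adds an error of at most $L_F^kL_\theta\tau/(M-1)$.

### C. Nonexistence of Invariant Kernels

> **Theorem 2.** Under Assumptions 1 and 2, there is an open interval $U_0\ni0$ with the following property. For every continuous separating kernel on $W$, the set of $u\in U_0$ at which it is invariant is meagre. In particular, no such kernel is invariant on a nondegenerate subinterval of $U_0$.

*Proof:* Assumption 2 persists when the nominal input $0$ is replaced by a nearby value. Indeed, the equilibrium stays fixed in case (a), and it continues by the implicit function theorem in case (b). The other conditions are open, because the roots of $\chi$ in any right half-plane are locally uniformly bounded and vary continuously. Let $U_0\subseteq U$ be an interval on which the assumption persists.

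By the closed graph theorem, the invariance set is the union over $m\ge1$ of

$$E_m=\{u\in U:\ \mathcal K_u\mathcal H\subseteq\mathcal H,\ \|\mathcal K_u\|\le m\}.$$

Each $E_m$ is closed. If $u_i\to u$ with $u_i\in E_m$, then $\mathcal K_{u_i}\psi\to\mathcal K_u\psi$ pointwise, and weak compactness gives $\mathcal K_u\psi\in\mathcal H$ with norm at most $m\|\psi\|_{\mathcal H}$.

Suppose the invariance set is not meagre in $U_0$. Then some $E_m$ contains an open interval $U'\subseteq U_0$. Apply Proposition 1 with the midpoint of $U'$ as nominal input, and let $\epsilon_0$ be the resulting accuracy.

By the Stone–Weierstrass theorem, there are $\psi_1,\dots,\psi_\ell\in\mathcal H$ and a polynomial $P$, of some degree $d$, such that $P(\psi_1,\dots,\psi_\ell)$ is within $\epsilon_0$ of $\phi\mapsto\phi(0)$ on $W$. On $(U')^k\times W$, the functions

$$Z_i(\mathbf u,\phi)=\psi_i(F_{\mathbf u}\phi)=\big\langle\mathcal K_{u_0}\cdots\mathcal K_{u_{k-1}}\psi_i,\ \mathrm k(\phi,\cdot)\big\rangle_{\mathcal H}$$

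satisfy $\|Z_i\|_{\rm f}\le Cm^k$. Hence $Z=P(Z_1,\dots,Z_\ell)$ is within $\epsilon_0$ of $x(k\Delta)$ and has $\|Z\|_{\rm f}\le Cm^{dk}$. This contradicts Proposition 1 for large $k$. ∎

The statement involves only constant inputs. It therefore also applies to an autonomous DDE with one uncertain parameter, such as a gain or a bias: no kernel of this class can be invariant throughout the uncertainty interval.

*Remark 2.* "Meagre" cannot be improved to "nowhere dense". Given inputs $u^{(1)},u^{(2)},\dots$, let $\mathrm k_0$ be the $L^2$ inner product on $W$. Put $\mathrm k=\sum_{\mathbf w}c_{\mathbf w}\mathrm k_0(F_{\mathbf w}\cdot,F_{\mathbf w}\cdot)$, where the sum runs over finite words in these inputs, including the empty word, and each letter $u^{(i)}$ contributes a factor $4^{-i}$ to $c_{\mathbf w}$. This kernel is continuous and separating. Since $4^i\mathrm k-\mathrm k(F_{u^{(i)}}\cdot,F_{u^{(i)}}\cdot)$ is positive semidefinite, it is invariant at every $u^{(i)}$ [15, Ch. 5].

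## IV. Examples

Consider the Hill-type equation with even exponent $m$,

$$\dot x(t)=\frac1{1+x(t-\tau)^m}-x(t)+u(t),\qquad|u|\le1.\tag{8}$$

Assumption 1 holds with $\gamma=2$ and $L_\theta=4$. The case $m=2$, $\tau=1$, $u=0$ is the scalar example of [1].

> **Proposition 2.** Let $\Delta\in(0,\tau]$.
>
> (i) For $m=2$ and any $\tau$, some continuous separating kernel is invariant at every $u\in[-1,1]$.
>
> (ii) For $m=6$ and $\tau=4$, Assumption 2 holds, so Theorems 1(ii) and 2 apply.

*Proof:* See Appendix.

Part (i) shows that an infinite-dimensional state space does not by itself rule out invariant kernels.

## V. Conclusion

For unstable scalar DDEs satisfying Assumptions 1 and 2, the least dimension of a $k$-step Koopman surrogate at small fixed accuracy is $\exp(\Theta(k^2/\log k))$. No continuous separating kernel for these equations is invariant on an interval of small inputs. The results concern uniform errors and growing horizons, so they do not preclude convergence at a fixed horizon or good accuracy on typical data. The leading constant in the exponent, and lower bounds for systems or several delays, remain open.

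## VI. Appendix

**Proof of Lemma 1:**

*Step 1: reference trajectories.* Let $\Pi(z)=\prod(1-e^{\lambda\Delta}z)$, where the product runs over the roots with $\operatorname{Re}\lambda\ge0$, counted with multiplicity. This is a real polynomial, of degree $d$ say. For a real polynomial $P$, let $u^P$ be the piecewise constant input whose successive values are the coefficients of $\Pi P$. Let $\xi^P$ solve

$$\dot\xi^P(t)=a\xi^P(t)+b\xi^P(t-\tau)+g_uu^P(t)$$

with zero history. Its sampled histories satisfy $\phi^P_{j+1}=\mathcal T\phi^P_j+\mathsf b\,u^P_j$, where $(\mathcal T,\mathsf b)$ is the derivative of $(\phi,u)\mapsto F_u\phi$ at $(x^*,0)$.

Let $E$ be the spectral subspace of the roots with $\operatorname{Re}\lambda\ge0$. For $P=1$ and $j>d$,

$$\phi_j^P=\mathcal T^{\,j-1-d}\prod(\mathcal T-e^{\lambda\Delta})\,\mathsf b.$$

The product annihilates $E$, so this sequence lies in the stable subspace and is bounded. Since $\Delta\le\tau$, the sampled histories cover all times. Superposition gives

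$$\sup|u^P|+\sup|\xi^P|\le C_0\|P\|_1 .$$

Suppose $C_0\|P\|_1\le\alpha$, with $\alpha$ small. We claim that there is an input $u$, depending continuously on $P$, whose solution $\xi$ of (3) with constant history $x^*$ satisfies

$$\sup|u-u^P|+\sup|\xi-x^*-\xi^P|\le C\alpha^2.\tag{9}$$

In case (a), take $u=u^P$. Then $\xi=x^*$ and $\xi^P=0$.

In case (b), project the linearized system onto $E$. Its transfer function is the sum of the principal parts of $g_u/\chi$ at the corresponding roots. This has degree $d=\dim E$, so the projected system is controllable. Sampling preserves controllability when $\Delta|\operatorname{Im}\lambda|<\pi$ for all eigenvalues [16]. Hence there is a bounded functional $K$, vanishing on the stable subspace, such that $\mathcal T+\mathsf bK$ has spectral radius less than one.

Define $u_j=u_j^P+Kd_j$ recursively, where $d_j=\xi_{j\Delta}-x^*-\phi_j^P$. The time-$\Delta$ map is $C^2$ near $(x^*,0)$ [12], so

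$$d_0=0,\qquad d_{j+1}=(\mathcal T+\mathsf bK)d_j+O\big((\alpha+\|d_j\|_\infty)^2\big).$$

Induction in a norm for which $\mathcal T+\mathsf bK$ is a contraction proves (9). The feedback serves only to define $u$. Below, this same input is applied in open loop to other histories.

*Step 2: coupling to the stable modes.* For $i=1,2$, put

$$m_i^P(t)=g_{i1}\xi^P(t)+g_{i2}\xi^P(t-\tau)+g_{iu}u^P(t).$$

For a bounded function $y$ on $[-\tau,\infty)$, define the bilinear expressions

$$h[P,y](t)=m_1^P(t)y(t)+m_2^P(t)y(t-\tau),\qquad \mathcal B(P,y)=\kappa\int_0^\infty e^{-\lambda_0t}h[P,y](t)\,dt .$$

Let $q\ge2$ and $|\zeta|=1$, with $\zeta=1$ if $\lambda_0$ is real. We construct real polynomials $P_r$ and real solutions $y_r$ of (5), for $r\in[1:q]$, such that

$$\mathcal B(P_r,y_{r'})=\zeta\,\delta_{rr'},\qquad\|P_r\|_1\le16^q,\qquad\sup_{t\ge-\tau}\big(|y_r|+|\dot y_r|\big)\le q^{Cq}.\tag{10}$$

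Let $\lambda$ be a root with $\operatorname{Re}\lambda<0$. Put $\nu=\lambda_0-\lambda$, $z=e^{-\nu\Delta}$ and $w=e^{-\lambda\tau}$. Then $\nu=b(w_0-w)$ and $e^{-\nu\tau}=w_0/w$, so $\chi(\nu)=-D(w)/w$. This is nonzero because $\operatorname{Re}\nu>\sigma$.

The Laplace transform of $u^P$ at $\nu$ is $(1-z)\Pi(z)P(z)/\nu$. That of $\xi^P$ is $g_u/\chi(\nu)$ times this value. Substitution gives

$$\mathcal B(P,e^{\lambda\,\cdot})=\kappa\,\frac{1-z}{\nu}\,\frac{\Gamma(w)}{D(w)}\,\Pi(z)\,P(z).\tag{11}$$

Fix a large integer $r_0$. For $r\ge1$, choose $\lambda_r=\lambda^{(m)}$ with $m\in\{(r+r_0)^2,(r+r_0)^2+1\}$ such that $|\sin(\Delta\operatorname{Im}\lambda_r)|\ge c$. This is possible by (4):

- If $2\Delta/\tau\notin\mathbb Z$, the two candidate angles differ by $2\pi\Delta/\tau+o(1)$, whose sine is bounded away from zero.
- If $\Delta=\tau$ or $\Delta=\tau/2$, the angles tend modulo $\pi$ to $\pi/2$ or $\pm\pi/4$, respectively.

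Set $z_r=e^{(\lambda_r-\lambda_0)\Delta}$ and $\tilde z_r=e^{(\bar\lambda_r-\lambda_0)\Delta}$. By (4),

$$\tau\operatorname{Re}\lambda_r=\text{const}-2\log(r+r_0)+o\big(1/(r+r_0)\big).$$

For large $r_0$ we thus have $\operatorname{Re}\lambda_r<0$, $|z_r|\le1/2$ and $|\Pi(z_r)|\ge1/2$. For distinct $r,r'\le q$, we also have

$$|\lambda_r|+|e^{-\lambda_r\tau}|\le q^C,\qquad|z_r|\ge q^{-C},\qquad\big||z_r|-|z_{r'}|\big|\ge q^{-C}.\tag{12}$$

Since $\Gamma\not\equiv0$ and $|e^{-\lambda_r\tau}|\to\infty$, we may also assume $|\Gamma(e^{-\lambda_r\tau})|\ge c$.

Write $\pi_\omega(z)=(z-\omega)(z-\bar\omega)$, and define

$$P_r=\pi_{\tilde z_r}\prod_{r'\in[1:q],\ r'\ne r}\pi_{z_{r'}}\pi_{\tilde z_{r'}},$$

omitting the first factor if $\lambda_0$ is real. Then $\|P_r\|_1\le16^q$. If $\lambda_0$ is not real, then $0<\Delta|\operatorname{Im}\lambda_0|<\pi$, so

$$|\pi_{\tilde z_r}(z_r)|=4|z_r|^2\,|\sin(\Delta\operatorname{Im}\lambda_r)\sin(\Delta\operatorname{Im}\lambda_0)|\ge q^{-C}.$$

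In both cases, (11) and (12) show that $B_r:=\mathcal B(P_r,e^{\lambda_r\cdot})$ satisfies $|B_r|\ge q^{-Cq}$. Take

$$y_r(t)=\begin{cases}\operatorname{Re}\big(e^{\lambda_rt}/B_r\big),&\lambda_0\in\mathbb R,\\ \operatorname{Re}\big(2\zeta e^{\lambda_rt}/B_r\big),&\lambda_0\notin\mathbb R.\end{cases}$$

For $r'\ne r$, the polynomial $P_r$ vanishes at $z_{r'}$ and $\tilde z_{r'}$, so $\mathcal B(P_r,y_{r'})=0$. The diagonal values equal $\zeta$. In the first case this is because $\mathcal B(P_r,\cdot)$ commutes with conjugation, and in the second because $P_r(\tilde z_r)=0$. This proves (10).

*Step 3: the inputs and histories.* Put $T=k\Delta$, $\mu=(\sigma-\sigma_1)/8$, and

$$\alpha=e^{-\sigma T/3},\qquad\beta=e^{(\mu-2\sigma/3)T},\qquad N=e^{\mu T/2},\qquad\alpha'=\frac{\alpha}{C_0\,q\,16^q}.$$

Use (10) with $\zeta=e^{-iT\operatorname{Im}\lambda_0}$. For $\eta\in(0,1]$, to be fixed below, define

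$$P=\alpha'\sum_rv_rP_r,\qquad y^{\rm s}=\frac{\eta Ne^{-\sigma T}}{\alpha'}\sum_rv'_ry_r,\qquad y^{\rm u}(t)=s\eta\operatorname{Re}e^{\lambda_0(t-T)}.$$

Then $C_0\|P\|_1\le\alpha$, and

$$\mathcal B(P,y^{\rm s})=\eta N\langle v,v'\rangle e^{-\lambda_0T},\qquad|y^{\rm s}|+|\dot y^{\rm s}|\le q^{Cq}Ne^{-2\sigma T/3}\le\beta.\tag{13}$$

The last inequality holds for $q=\lfloor c_1k/\log k\rfloor$ with $c_1$ small, since then $q^{Cq}\le N$.

Let $\mathbf u(v)$ consist of the first $k$ values of the input in (9). These are $O(\alpha)$. Let $\phi(v',s)$ be the restriction of $x^*+y^{\rm s}+y^{\rm u}$ to $[-\tau,0]$. Its $C^1$ distance from $x^*$ is at most $C(\beta+qNe^{-\sigma T})$, which tends to zero. Hence $\phi(v',s)\in W$ for large $k$. Both maps are continuous.

*Step 4: the nonlinear remainder.* Assume $\theta=s+N\langle v,v'\rangle\in[0,1]$. Let $h=h[P,y^{\rm s}]$, so that $|h|\le C\alpha\beta$. Put

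$$\bar y=y^{\rm s}+y^{\rm u}+X*h,$$

where the convolution is over $[0,t]$ and vanishes for $t\le0$. By (6),

$$(X*h)(t)=\operatorname{Re}\big(e^{\lambda_0t}\mathcal B(P,y^{\rm s})\big)+O(\alpha\beta e^{\sigma_1t}),\qquad t\ge-\tau.$$

Together with (13), this gives

$$\bar y(t)=y^{\rm s}(t)+\eta\theta\operatorname{Re}e^{\lambda_0(t-T)}+O(\alpha\beta e^{\sigma_1t}).\tag{14}$$

The last term is $O(e^{-7\mu T})$ for $t\le T$.

Let $x$ be the solution with history $\phi(v',s)$ and input $\mathbf u(v)$, and let $y=x-\xi$. By (9), the partial derivatives of $g$ along the reference trajectory are $g_i+m_i^P(t)+O(\alpha^2)$, for $i=1,2$. As long as $\|y_t\|_\infty$ is small, Taylor's formula yields

$$\dot y(t)=ay(t)+by(t-\tau)+h(t)+\varrho(t),$$

$$|\varrho(t)|\le C\big(\alpha\|y_t-y_t^{\rm s}\|_\infty+\alpha^2\|y_t\|_\infty+\|y_t\|_\infty^2\big).$$

Since $y$ and $\bar y$ have the same history, $y-\bar y=X*\varrho$.

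Write $\rho(t)=e^{\sigma(t-T)}$, and suppose $|y-\bar y|\le\eta\rho$ on $[0,t']$ for some $t'\le T$. By (14), $\|y_t\|_\infty\le C\eta+o(1)$ there, and

$$|\varrho|\le C\big(\eta^2\rho^2+\alpha\rho+\alpha^2\beta e^{\sigma_1t}+\beta^2+\alpha^2\beta^2e^{2\sigma_1t}\big).$$

Using $|X(t)|\le Ce^{\sigma t}$, we obtain on $[0,t']$

$$\frac{|y-\bar y|}{\rho}\le C\int_0^{t'}\frac{|\varrho|}{\rho}\,dt\le C\big(\eta^2+\alpha T+e^{(\mu-\sigma/3)T}+e^{(2\mu-\sigma/3)T}+e^{-6\mu T}\big).$$

The constant is independent of $\eta$. Since $\mu<\sigma/8$, the right side is $C\eta^2+o(1)$. Fix $\eta$ small and then take $k$ large, so that it is at most $\eta/16$. By continuity, the estimate extends to $t'=T$.

Finally, (9) and (14) give $|x(T)-x^*-\eta\theta|\le\eta/16+o(1)\le\eta/8$. ∎

**Proof of Theorem 1(i):**

We iterate a covering argument familiar from the construction of exponential attractors [17], with a contraction factor that depends on $k$. Put $r=\epsilon(3L_F)^{-k}$. Choose an $r$-net $\bar U\subset U$ with $|\bar U|\le e^{Ck}$, and let $[u]$ be a point of $\bar U$ nearest to $u$.

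Let $\ell=\lceil\tau/\Delta\rceil$ and $\mathbf w\in\bar U^\ell$. By Gronwall's inequality and (1), the function $F_{\mathbf w}\phi-F_{\mathbf w}\phi'$ has both supremum norm and Lipschitz constant at most $C\|\phi-\phi'\|_\infty$. The functions for which both quantities are at most $Cd$ can be covered by $e^{C'k}$ sets of diameter $d/k$ [18]. Hence $F_{\mathbf w}$ maps each subset of $W$ of diameter at most $d$ into a union of $e^{Ck}$ subsets of $W$ of diameter at most $d/k$.

There are at most $e^{Ck}$ such words. Iterate

$$i=\lceil\log(2\gamma/r)/\log k\rceil=O(k/\log k)$$

times, and put $j_0=\ell i$. The set

$$W'=\bigcup_{\mathbf w\in\bar U^{j_0}}F_{\mathbf w}(W)$$

then has an $r$-net $\mathbb X\subset W'$ with $\log|\mathbb X|\le Cki$. Moreover, $F_w(W')\subseteq W'$ for $w\in\bar U$, as one sees by dropping the first letter of a word. Let $\pi:W'\to\mathbb X$ be a nearest-point map.

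Define $\hat\phi_0=\phi$ and

$$\hat\phi_j=\begin{cases}F_{[u_{j-1}]}\hat\phi_{j-1},&j<j_0,\\ \pi F_{[u_{j-1}]}\hat\phi_{j-1},&j\ge j_0.\end{cases}$$

By (2), the distance $e_j$ from $\hat\phi_j$ to the true history satisfies $e_{j+1}\le L_F(e_j+r)+r$. Thus $e_j\le(3L_F)^jr\le\epsilon$ for $j\le k$.

It remains to generate $\hat\phi_j(0)$ linearly. The lifted state has two kinds of blocks, indexed by words over $\bar U$:

- For $|\mathbf w|<j_0$, a block $\zeta_{\mathbf w}\in\mathbb R^n$, initialized to $(F_{\mathbf w}\phi)(0)$.
- For $|\mathbf w|\le j_0$, a block $\omega_{\mathbf w}\in\mathbb R^{\mathbb X}$, initialized to the unit vector of $\pi F_{\mathbf w}\phi$ if $|\mathbf w|=j_0$, and to zero otherwise.

The matrix $\mathbf A(u)$ replaces each block indexed by $\mathbf w$ with the block of the same kind indexed by $[u]\mathbf w$, or with zero if there is none. To the new $\omega_\emptyset$ it adds the push-forward of the old $\omega_\emptyset$ under $\pi F_{[u]}:\mathbb X\to\mathbb X$.

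For $j<j_0$, we then have $\zeta_\emptyset=\hat\phi_j(0)$ and $\omega_\emptyset=0$. For $j\ge j_0$, we have $\zeta_\emptyset=0$, and $\omega_\emptyset$ is the unit vector of $\hat\phi_j$. The linear readout $\zeta_\emptyset+\sum_{\phi'\in\mathbb X}\omega_\emptyset(\phi')\phi'(0)$ therefore equals $\hat\phi_j(0)$ at every step. The dimension is at most

$$(j_0+1)\,|\bar U|^{j_0}\,(n+|\mathbb X|)=\exp\big(O(k^2/\log k)\big).\qquad∎$$

**Proof of Proposition 2:**

(i) Let $H(x)=1/(1+x^2)$. Since $\max_{\mathbb R}|H'|=3\sqrt3/8<3/4$, there is $r\in(0,1)$ such that $H$ is bounded and $|H'|\le3/4$ on the strip $|\operatorname{Im}x|\le r$. Let $\mathcal O=\{u\in\mathbb C:|\operatorname{Re}u|<2,\ |\operatorname{Im}u|<r/4\}$. For $\phi\in W$ and inputs in $\mathcal O$, solve

$$x(t)=e^{-t}\phi(0)+\int_0^te^{s-t}\big(H(x(s-\tau))+u(s)\big)\,ds$$

by the method of steps. The solution stays in the open strip, is uniformly bounded, and is holomorphic in the inputs.

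Let $\mathcal A_j$ be the Bergman space of $L^2([-\tau,0],\mathbb C)$-valued holomorphic functions on $\mathcal O^j$, with normalized volume. Regard $\bigoplus_{j\ge0}\mathcal A_j$ as a real Hilbert space, and define

$$\Phi(\phi)=\big(\mathbf u\in\mathcal O^j\mapsto2^{-j}F_{\mathbf u}\phi\big)_{j\ge0}.$$

This map is continuous, and its component $j=0$ makes it injective. For $u\in[-1,1]$, the mean value inequality shows that $(S_uG)_j=2G_{j+1}(u,\cdot)$ defines a bounded operator. It satisfies $\Phi\circ F_u=S_u\Phi$.

The native space of the kernel $\langle\Phi(\phi),\Phi(\phi')\rangle$ consists of the functions $\langle G,\Phi(\cdot)\rangle$. The operator $\mathcal K_u$ maps such a function to $\langle S_u^*G,\Phi(\cdot)\rangle$, so the space is invariant.

(ii) The equilibrium solves $x+x^7=1$, so $0.796<x^*<0.797$. Here $a=-1$, $g_u=1$, and $b=-6(1-x^*)\in(-1.224,-1.218)$. In particular $a+b\ne0$.

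For $a=-1$ and $b<-1$, equation (5) has a root with positive real part when $\tau>\arccos(1/b)/\sqrt{b^2-1}$ [12]. This threshold is below $3.7$, so $\sigma>0$. A multiple root must equal $a-1/\tau<0$, so $\lambda_0$ is simple.

Roots with $\operatorname{Re}\lambda\ge0$ satisfy $|\lambda+1|\le|b|$. Hence $\Delta|\operatorname{Im}\lambda|\le4\sqrt{b^2-1}<\pi$, and case (b) holds.

Finally, $\Gamma(w)=-g_{22}w_0w$. The only positive inflection point of $1/(1+x^6)$ has $x^6=5/7$, whereas $(x^*)^6<0.26$. Thus $g_{22}\ne0$ and $\Gamma\not\equiv0$. ∎
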